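# The label complexity of semi-supervised distribution learning and testing

Claude

*Autonomous unpublished manuscript*

## Summary

We determine how many labels are needed to learn a distribution in total variation, and to test its goodness of fit, when unlabelled data and an imperfect predictor of the response are available. The upper and lower bounds agree up to constant factors. They cover categorical responses and smooth densities in any dimension, every unlabelled sample size, and all accuracies finer than the error rate of the predictor. Learning obeys the effective sample size suggested by Gaussian limit theory. Testing does not: its boundary has six regimes, and for sparse data the effective sample size is only the geometric mean of the suggested one and the number of labels. The boundary is attained by a test whose level holds for every predictor. Under independent labelling, every test based on the bias-amended distribution estimator can be worse than a test that ignores the unlabelled data. Conversely, unlabelled data can improve testing even when there are too few labels to learn a predictor.

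*Some key words*: Effective sample size; Goodness-of-fit test; Minimax rate; Prediction-powered inference; Total variation.

## 1. Introduction

The sample sizes needed to estimate and to test a distribution are classical. For a response $Y$ with $k$ categories, estimation to accuracy $\varepsilon$ in total variation takes of order $k/\varepsilon^2$ observations. Testing against alternatives at distance $\varepsilon$ takes of order $k^{1/2}/\varepsilon^2$ (Paninski, 2008; Valiant & Valiant, 2017). The same formulae hold for densities of smoothness $s$ in $d$ dimensions, with $k=\varepsilon^{-d/s}$ (Ingster, 1987; Arias-Castro et al., 2018).

In a semi-supervised study, covariates $X_i$ are recorded for $N=n+m$ independent and identically distributed units, but responses only for the first $n$. A predictor supplies $W_i=g(X_i)$ for every unit. Wen et al. (2025) proposed a bias-amended estimator of the distribution $F$ of $Y$, which for a point predictor is

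$$\tilde F_{\rm basd}(y)=\frac1N\sum_{i=1}^N 1(W_i\le y)+\frac1n\sum_{i=1}^n\{1(Y_i\le y)-1(W_i\le y)\}.\tag{1}$$

They proved a Gaussian process limit and derived other procedures, including goodness-of-fit tests, by plugging in the estimator. If $W\ne Y$ with probability $\eta$, the variance of (1) suggests that the data are worth

$$n_{\rm eff}=(1/N+\eta/n)^{-1}$$

labelled observations. A limit theorem cannot show whether this is the true value of the data for learning or testing a whole distribution.

Most semi-supervised optimality theory concerns the variance of regular estimators (Zhang et al., 2019; Xu et al., 2025). Variance comparisons also underlie prediction-powered inference (Angelopoulos et al., 2023) and its power calculations (Chen et al., 2026). Kim et al. (2024) treated semi-supervised $U$-statistics, including degenerate ones. Tenzer et al. (2026) built sequential tests from predictions, and Kania et al. (2026) studied optimal inference with black-box predictions. Aliakbarpour et al. (2024) found the sample complexity of testing when a predicted distribution is given as advice, but that advice is not paired with the observations. We know of no earlier matching bounds for learning or testing a distribution from paired predictions and unlabelled data.

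This article gives such bounds. Learning is possible if and only if $\varepsilon^2\gtrsim k/n_{\rm eff}$. Our main result is that testing is possible if and only if $\varepsilon^4\gtrsim\Psi$, where

$$\Psi=\frac{k}{n_{\rm eff}^2}+\frac{\eta k}{n^2}\Big(1\wedge\frac kn\Big)+\frac{k}{nN}\Big(1\wedge\frac{\eta' k}{N}\Big).\tag{2}$$

Here $\eta'=\eta$ for categorical responses; for continuous responses, $\eta$ and $\eta'$ are error rates at two resolutions. The first term is the one that the Gaussian limit suggests. The other two arise because prediction errors can concentrate on categories that the data cannot locate, and each can exceed the first by an arbitrarily large factor. When they dominate, the optimal test multiplies the semi-supervised estimator by the supervised one.

Some notation is needed. We identify distributions with their distribution functions and write $\|F-G\|=\int|\mathrm dF-\mathrm dG|$. Minimum and maximum are denoted by $\wedge$ and $\vee$. Positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the level $\alpha$ and on $d,s,r,L$ below. Throughout, $n\ge8$ and $0<\varepsilon\le1$.

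## 2. Semi-supervised learning and testing

### 2.1. *Prediction models*

We work under one of two assumptions. Neither restricts the distribution of $X$ or the way in which the errors depend on $X$ and $Y$. If $g$ is trained on half of the labels, the upper bounds apply conditionally on that half.

*Assumption* 1 (*Categorical response*). Both $Y$ and $W$ take values in $\{1,\ldots,k\}$, where $k\ge2$, and $\mathrm{pr}(W\ne Y)\le\eta\le1$. We put $\eta'=\eta$.

*Assumption* 2 (*Continuous response*). Both $Y$ and $W$ take values in $[0,1]^d$, and $E|W-Y|^r\le\sigma^r$ for some $r\in(0,2]$. The density of $Y$ has Hölder norm of order $s$, including the supremum norm, at most $L$, where $L>1$. We put

$$k=\varepsilon^{-d/s},\qquad \eta=(1\wedge\sigma k^{1/d})^r,\qquad \eta'=\{1\wedge\sigma(k\wedge N)^{1/d}\}^r.$$

The null hypothesis is $F=F_*$, for a given distribution $F_*$ allowed by the assumption. The alternative is $\|F-F_*\|\ge\varepsilon$.

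### 2.2. *A cross-product test*

We first assign responses to $K\asymp k$ bins, using a probability vector $\phi(y)$. Under Assumption 1, $\phi_j(y)=1(y=j)$. Under Assumption 2, we take $h\asymp\varepsilon^{1/s}$ as in Lemma S1 and set

$$\phi_j(y)=\prod_{l=1}^d\cos^2\{\pi(y_l/h-j_l)/2\}\,1(|y_l/h-j_l|\le1),\qquad j\in\{0,\ldots,1/h\}^d.$$

Let $q=\int\phi\,\mathrm dF_*$ and $\mu=1/N+1/K$. The disagreement in bin $j$ is

$$\chi_j=\frac{\{\phi_j(Y)-\phi_j(W)\}^2}{\phi_j(Y)+\phi_j(W)},$$

with $0/0=0$. Put $\psi=1(W\ne Y)$ under Assumption 1 and $\psi=(1\wedge|W-Y|^d/\mu)\,1(|W-Y|\ge h)$ under Assumption 2.

Form four disjoint labelled folds $\mathcal L_0,\ldots,\mathcal L_3$ of size $\lfloor n/8\rfloor$. From the remaining units, ignoring any labels, form three folds $\mathcal U_1,\mathcal U_2,\mathcal U_3$ of size $\lfloor N/8\rfloor$. The first fold measures the quality of the predictor:

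$$\hat\eta=\operatorname*{ave}_{\mathcal L_0}\Big(\sum_j\chi_j\Big)+\frac1n+\frac K{n^2},\qquad \hat\xi=\operatorname*{ave}_{\mathcal L_0}(\psi)+\frac1n .$$

Set $\nu=1/n+\hat\eta/K$ and $\lambda=(K/\hat\eta)^{1/2}/n\le1$.

For $l=1,2,3$, let $\hat u^{(l)}$ be the average of $\phi(W)$ over $\mathcal U_l$. Let $\hat p^{(l)}$, $\hat b^{(l)}$ and $\hat w^{(l)}$ be the averages of $\phi(Y)$, $\phi(Y)-\phi(W)$ and $\chi$ over $\mathcal L_l$. Then $\hat\Delta^{(l)}=\hat u^{(l)}+\hat b^{(l)}-q$ is a binned version of $\tilde F_{\rm basd}-F_*$. Define $\langle a,b\rangle=\sum_j\omega_ja_jb_j$, where

$$1/\omega_j=1+Kq_j+\hat u_j^{(1)}/\mu+\hat w_j^{(1)}/\nu .$$

These random weights are a version of the flattening device of Diakonikolas & Kane (2016). Consider the statistics

$$\begin{aligned}
T_1&=\langle\hat\Delta^{(2)},\hat\Delta^{(3)}\rangle,\\
T_2&=\langle\hat\Delta^{(2)},\hat p^{(3)}-q\rangle+\lambda\langle\hat w^{(2)},\hat p^{(3)}\rangle,\\
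T_3&=\langle\hat u^{(2)}-q,\hat\Delta^{(3)}\rangle+\langle\hat b^{(2)},\hat p^{(3)}-q\rangle+\lambda\langle\hat w^{(2)},\hat p^{(3)}\rangle,
\end{aligned}$$

with scales

$$\tau_1^2=\frac\mu{N^2}+\frac{\hat\eta\nu}{n^2},\qquad \tau_2^2=\frac1{KnN}+\frac{\hat\eta}{Kn^2},\qquad \tau_3^2=\frac1{KN^2}+\frac{\hat\eta}{Kn^2}+\frac{\mu^2\hat\xi}n .$$

If $n>K$, take $(T,\tau)=(T_1,\tau_1)$. Otherwise take whichever of $(T_2,\tau_2)$ and $(T_3,\tau_3)$ has the smaller scale. The *cross-product test* rejects when $T>C_0\tau$, for a constant $C_0$. The term involving $\lambda$ ensures that an alternative which inflates the variance also raises the mean. The test does not use $\eta$, $\sigma$ or $r$.

### 2.3. *Theoretical analysis*

**Theorem 1.** *Suppose that Assumption 1 or 2 holds and that $\varepsilon\le c\eta$. If $\varepsilon^2\ge Ck/n_{\rm eff}$, there is a distribution $\hat F$, computed from (1), with $E\|\hat F-F\|\le\varepsilon$ throughout the model. If $\varepsilon^2\le ck/n_{\rm eff}$, no estimator has this property.*

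Thus the effective sample size is exact for learning, and (1) loses nothing in rate. The upper bound uses a variance calculation familiar from multilevel Monte Carlo methods (Giles et al., 2015). The next theorem is the main result.

**Theorem 2.** *For a suitable $C_0$, the cross-product test rejects with probability at most $\alpha$ whenever $F=F_*$, whatever the prediction error. Suppose further that Assumption 1 or 2 holds and that $\varepsilon\le c\eta$.*

*(i) If $\varepsilon^4\ge C\Psi$, the test rejects with probability at least $1-\alpha$ whenever $\|F-F_*\|\ge\varepsilon$.*

*(ii) If $\varepsilon^4\le c\Psi$ and $F_*$ is uniform, then for every test the maximal type I and type II error probabilities over the model sum to at least $1/2$.*

Part (ii) allows the test to know $\eta$ or $\sigma$. Validity for arbitrary predictors and adaptation to their accuracy therefore cost only a constant factor.

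*Remark* 1 (*A square-root law*). If $N\le\eta'k$, then $\Psi\asymp k/(n\,n_{\rm eff})$. For testing, the data are then worth $(n\,n_{\rm eff})^{1/2}$ labels. Where predictions save a factor of order $M$ in labels for learning, they save only a factor of order $M^{1/2}$ for testing.

*Remark* 2 (*The range of accuracy*). Under Assumption 1, or Assumption 2 with $r\le1$, the range $\varepsilon\lesssim\eta$ is the one in which labels are indispensable. Indeed, $\sum_jE|\phi_j(Y)-\phi_j(W)|\lesssim\eta$ in these cases. By Lemma S1(a), when $\varepsilon\ge C\eta$ both problems can be solved from the distribution of $W$ alone. With finite $m$, that range contains tolerant testing (Canonne et al., 2022). We do not determine the boundary for $\varepsilon\gg\eta$ in general, nor do we optimize constants.

### 2.4. *Limits of plug-in inference*

The statistics $T_2$ and $T_3$ use the supervised estimator as well as (1). Some information beyond (1) is necessary. We prove this for the design in which units are labelled independently.

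**Proposition 1.** *Under Assumption 1, let $F_*$ be uniform, $\varepsilon\le c\eta$ and $N\le ck$. Let each unit be labelled independently with probability $n/N\le1/2$, and let the second sum in (1) run over the labelled units, with divisor $n$. If*

$$\varepsilon^4\le c\,\frac{\eta k^2}{n^2N},$$

*then every test that depends on the data only through $\tilde F_{\rm basd}$ has maximal error probabilities summing to at least $1/2$.*

When $N\ll\eta k$, this threshold is far above the supervised threshold $k/n^2$. For fixed $\varepsilon$ and $\eta$, and $N\asymp n$, every plug-in test needs of order $k^{2/3}$ labels, whereas $k^{1/2}$ suffice if the predictions are ignored.

Testing can also benefit from covariates before a predictor can be learned.

**Proposition 2.** *Let $X$ and $F_*$ be uniform on $\{1,\ldots,k\}$, and suppose that $\mathrm{pr}\{Y\ne g(X)\}\le\eta$ for an unknown permutation $g$. If $n\le k$, $\varepsilon\le\eta$ and $\varepsilon^4\ge C\eta k/n^2$, then the test that rejects when*

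$$\binom n2^{-1}\sum_{i<i'\le n}\{1(Y_i=Y_{i'})-1(X_i=X_{i'})\}>\frac{\varepsilon^2}{2k}$$

*has both error probabilities at most $\alpha$.*

Construction II below has uniform $X$, so for $\varepsilon\le c\eta$ this rate is optimal even if $g$ is known. Yet when $n=o(k)$, the labels reveal $g$ at a vanishing fraction of its arguments.

## 3. Two special cases

Consider first a scalar response, as in Wen et al. (2025). For a conditional distribution estimator $\tilde F(y\mid x)$, the expected continuous ranked probability score is $\int E\{1(Y\le y)-\tilde F(y\mid X)\}^2\,\mathrm dy$. It bounds the integrated limiting variance of their estimator when $m\gg n$. It is at least one quarter of the mean absolute error of the median of $\tilde F$, and it equals the mean absolute error for a point predictor. A bound on this score is therefore equivalent, up to a factor of four, to Assumption 2 with $r=1$.

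**Corollary 1.** *Under Assumption 2 with $d=r=1$ and $1/n\le\sigma\le1$, the minimax estimation error in total variation and the minimax separation distance for testing uniformity are, for every $m$, respectively of orders*

$$N^{-\frac s{2s+1}}+\Big\{n^{-\frac s{2s+1}}\wedge(\sigma/n)^{\frac s{2s+2}}\Big\},\qquad N^{-\frac{2s}{4s+1}}+\Big\{n^{-\frac{2s}{4s+1}}\wedge(\sigma/n)^{\frac{2s}{4s+3}}\Big\}.$$

With abundant unlabelled data, predictions improve the classical rates exactly when $\sigma\ll n^{-1/(2s+1)}$ for learning and $\sigma\ll n^{-2/(4s+1)}$ for testing.

For a categorical response, all six terms contained in (2) can dominate, as Table 1 shows. When $N\ge n/\eta$, the number of labels needed for testing is of order

$$\frac{\eta k^{1/2}}{\varepsilon^2}+\min\Big\{\frac{(\eta k)^{1/2}}{\varepsilon^2},\ \frac{\eta^{1/3}k^{2/3}}{\varepsilon^{4/3}}\Big\}.$$

The exponent $2/3$ is that of two-sample testing (Batu et al., 2013; Chan et al., 2014). It appears because the unknown flows of errors into and out of each category must be compared.

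Table 1. *Ranges in which each term determines the testing boundary under Assumption 1*

| Range | Order of $\Psi$ |
|---|---|
| $N\ge n/\eta$, $\ n\ge k/\eta$ | $\eta^2k/n^2$ |
| $N\ge n/\eta$, $\ k\le n\le k/\eta$ | $\eta k^2/n^3$ |
| $N\ge n/\eta$, $\ n\le k$ | $\eta k/n^2$ |
| $N\le(\eta k)\wedge(n/\eta)$ | $k/(nN)$ |
| $n\le\eta k\le N\le(nk)^{1/2}$ | $\eta k^2/(nN^2)$ |
| $n\ge\eta k$, $\ N\le n/\eta^{1/2}$ | $k/N^2$ |

## Supplementary material

### S1. *Preliminaries*

Put $p=E\phi(Y)$, $u=E\phi(W)$, $w=E\chi$, $\xi=E\psi$ and $\Delta=p-q$. Products and inequalities of vectors are coordinatewise, and unmarked sums run over bins.

For $x,y\ge0$ we have $y\le2x+6(x-y)^2/(x+y)$. This and the Cauchy–Schwarz inequality give

$$w\le u+p,\qquad u\le2p+6w,\qquad p\le2u+6w,\qquad(p-u)^2\le w(u+p).\tag{S1}$$

For any vector $f$, the Cauchy–Schwarz inequality gives $(f^{\rm T}\phi)^2\le\sum f^2\phi$. It also bounds both $[f^{\rm T}\{\phi(Y)-\phi(W)\}]^2$ and $(f^{\rm T}\chi)^2$ by $2\sum f^2\chi$. Hence, up to constants, the covariance matrices of $\hat u,\hat p,\hat b,\hat w,\hat\Delta$ are dominated by diagonal matrices with entries

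$$u/N,\qquad p/n,\qquad w/n,\qquad w/n,\qquad v=u/N+w/n.$$

If independent vectors $Z_1,Z_2$ have means $a_1,a_2$ and covariance matrices dominated by $\mathrm{diag}(v_1),\mathrm{diag}(v_2)$, then, for fixed weights,

$$\mathrm{var}\langle Z_1,Z_2\rangle\le\sum\omega^2(v_1v_2+a_1^2v_2+a_2^2v_1).\tag{S2}$$

If $S$ is a sum of independent variables in $[0,32]$, then $\mathrm{pr}(S\le ES/2)\le\exp(-cES)$ by Chernoff's inequality. Consequently,

$$E(a+S)^{-2}\lesssim(a+ES)^{-2}\qquad(a\ge1).\tag{S3}$$

**Lemma S1.** *The bandwidth $h\asymp\varepsilon^{1/s}$ can be chosen so that the following hold.*

*(a) Any two response distributions in the model satisfy $\|F-G\|\le C\sum_j|\int\phi_j\,\mathrm d(F-G)|+\varepsilon/2$.*

*(b) We have $\sum w+\xi\lesssim\eta$. If $\eta<1$ and $N<K$, then $\xi\lesssim\eta'+\eta N/K$.*

*(c) Whatever the prediction error, $\sum w(u\wedge\mu)\lesssim K^{-1}\sum w+\mu\xi$.*

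*Proof.* Under Assumption 1 all three claims are immediate, since $\sum w=2\xi$. Consider Assumption 2.

(a) We adapt the binning argument of Arias-Castro et al. (2018). Take $1/h$ to be a multiple of $\lceil s\rceil+1$, and divide $[0,1]^d$ into cubes of side $(\lceil s\rceil+1)h$. Each cube contains the supports of the $\phi_j$ indexed by a grid with $\lceil s\rceil$ points on each axis.

Let $P$ be a polynomial of degree less than $\lceil s\rceil$. Its convolution with the bump $\phi_0$ is a polynomial whose leading part is a positive multiple of that of $P$. Thus $\int\phi_jP$ vanishes on the grid only if $P=0$. Equivalence of norms and rescaling give $\sum_j|\int\phi_jP|\ge c\int|P|$ on the cube.

Apply this to the Taylor polynomial of the difference of the two densities, whose remainder is at most $Ch^s$. Summing over cubes gives the claim with $Ch^s$ in place of $\varepsilon/2$. Choose $h$ accordingly.

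(b) Each $\phi_j^{1/2}$ is $C/h$-Lipschitz, and at most $2^{d+1}$ of the $\chi_j$ are nonzero. Since $\chi_j\le2\{\phi_j^{1/2}(Y)-\phi_j^{1/2}(W)\}^2$,

$$\sum\chi+\psi\lesssim(1\wedge|W-Y|/h)^2\le(1\wedge|W-Y|/h)^r.$$

This proves the first claim. For the second, use $\psi\le(N|W-Y|^d)^{r/d}$ if $r\le d$, and $\psi\le Nh^d(|W-Y|/h)^r$ if $r>d$.

(c) Bins with $u_j\le2L(4h)^d$ contribute at most $CK^{-1}\sum w$. For any other bin, $w_j\le u_j+p_j\le2u_j$. Define $h_j\ge h$ by $L(4h_j)^d=u_j/2$. If $\phi_j(W)>0$ and $|W-Y|<h_j$, then $Y$ lies in a fixed cube of side $4h_j$, which has probability at most $u_j/2$. Therefore $E\{\phi_j(W)1(|W-Y|\ge h_j)\}\ge u_j/2$, and so $u_j(u_j\wedge\mu)\lesssim\mu E\{\phi_j(W)\psi\}$. Sum over $j$. □

### S2. *Level of the test and proof of Theorem 2(i)*

*Step 1: replacing the random weights.* By (S3) and Markov's inequality, with probability at least $1-\alpha/4$,

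$$\hat\eta\asymp\sum w+1/n+K/n^2,\qquad\hat\xi\asymp\xi+1/n.\tag{S4}$$

Condition on a value of $\mathcal L_0$ satisfying (S4), and put $\bar\omega=1/E(1/\omega)$. Then

$$\bar\omega\le1,\qquad\bar\omega q\le1/K,\qquad\bar\omega u\le\mu,\qquad\bar\omega w\le\nu,\qquad\sum1/\bar\omega\lesssim K.\tag{S5}$$

Given the weights, $T$ has mean $\sum\omega M$, where $M=\Delta^2$ for $T_1$ and $M=\Delta^2+\lambda wp$ otherwise. Applying (S2) to each inner product bounds its variance by $\sum\omega^2V$, for a vector $V$ that does not depend on $\omega$. Write

$$D=\sum\bar\omega\Delta^2,\qquad Q=\sum\bar\omega wp,\qquad\bar M=\sum\bar\omega M.$$

By (S3), $E\omega^2\lesssim\bar\omega^2$. Also $\bar M^2\le(\sum\omega M)(\sum\bar\omega^2M/\omega)$, and the last factor has expectation $\bar M$. Hence, with probability at least $1-\alpha/2$,

$$\sum\omega^2V\lesssim\sum\bar\omega^2V,\qquad\sum\omega M\gtrsim\bar M.\tag{S6}$$

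*Step 2: the variance.* We show that

$$\sum\bar\omega^2V\lesssim\tau^2+\tau\bar M.\tag{S7}$$

For $T_1$, $V\lesssim v^2+\Delta^2v$. By (S4) and (S5), $\sum\bar\omega^2v^2\lesssim\tau_1^2$. Since $\mu\le2$ and $\nu\le2\hat\eta$, we also have $\bar\omega v\le\mu/N+\nu/n\lesssim\tau_1$. This proves (S7) when $n>K$.

Now let $n\le K$. Then $\mu+\nu\lesssim1/n$, so (S1) and (S5) give

$$\bar\omega(u+w+p)\lesssim1/n,\qquad\sum\bar\omega^2p^2\le2/K+2D.\tag{S8}$$

Put $\tau_0=(\hat\eta/K)^{1/2}/n\le\tau$. Because $n^{-2}=\lambda\tau_0$ and $\lambda\le1$,

$$(D+Q)/n^2\le\tau\bar M.\tag{S9}$$

The term $\lambda\langle\hat w^{(2)},\hat p^{(3)}\rangle$ contributes at most a multiple of $wp/n^2+wp(w+p)/n$ to $V$. By (S8), it contributes at most $CQ/n^2$ to the left-hand side of (S7).

For the rest of $T_2$, (S1) and (S2) give

$$V\lesssim\frac{vp}n+\Delta^2\Big(v+\frac pn\Big)\lesssim\frac{p^2}{nN}+\frac{wp}{n^2}+\frac{\Delta^2(u+p)}n.$$

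By (S8), the weighted sum is at most a multiple of $1/(KnN)+(D+Q)/n^2$. Then (S9) gives (S7).

For the rest of $T_3$,

$$V\lesssim\frac{uv}N+(u-q)^2v+\Delta^2v+\frac{wp}{n^2}+\frac{(p-u)^2p}n.$$

From (S1), $u^2\le4p^2+12uw$, $(u-q)^2\le2\Delta^2+2w(u+p)$ and $v\le2(u+p)/n$. Therefore

$$V\lesssim\frac{p^2}{N^2}+\frac{uw}{nN}+\frac{wp}{n^2}+\frac{\Delta^2(u+p)}n+\frac{w(u^2+p^2)}n,$$

and

$$\sum\bar\omega^2V\lesssim\frac1{KN^2}+\frac{D+Q}{n^2}+\frac\mu n\sum w(u\wedge\mu).$$

Lemma S1(c) and (S4) bound the last term by $C\tau_3^2$. This completes the proof of (S7).

*Step 3: level.* If $F=F_*$, then $\Delta=0$. Both $\sum\omega M$ and $\bar M$ vanish for $T_1$. For $T_2$ and $T_3$, both are at most $\lambda\sum w/K\lesssim\tau_0$. On (S6), $T$ therefore has conditional mean and standard deviation at most $C\tau$. For large $C_0$, Chebyshev's inequality bounds the conditional rejection probability by $\alpha/4$.

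*Step 4: power.* We use the restriction $\varepsilon\le c\eta$ only through

$$\eta\ge(1/n)\vee(k/n^2).\tag{S10}$$

To verify (S10), note that $\eta^4\ge\Psi\ge\eta^2/n^2$, and that $\eta^4\ge\Psi\ge\eta k/n^2$ when $n\le k$. By (S4), (S10) and Lemma S1(b), $\hat\eta\lesssim\eta$.

We claim that $K^2\tau^2\lesssim\Psi$. If $n>K$, then

$$K^2\tau_1^2\lesssim k/N^2+\eta^2k/n^2+\eta k^2/n^3\lesssim\Psi.$$

If $n\le K$, then $K^2\tau_2^2\lesssim k/(nN)+\eta k/n^2$, which suffices when $\eta=1$. Let $\eta<1$. If $N\ge K$, then $K^2\mu^2\hat\xi/n\lesssim\eta/n\lesssim\eta k/n^2$. If $N<K$, Lemma S1(b) and (S10) give

$$\frac{K^2\mu^2\hat\xi}n\lesssim\frac{k^2}{nN^2}\Big(\eta'+\frac{\eta N}k+\frac1n\Big)\le\frac{\eta'k^2}{nN^2}+\frac{\eta k}{n^2}+\frac k{N^2}.$$

Taking the smaller of $\tau_2$ and $\tau_3$ proves the claim.

Under the alternative, Lemma S1(a), (S5) and the Cauchy–Schwarz inequality give

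$$\bar M\ge D\ge\Big(\sum|\Delta|\Big)^2\Big/\sum\bar\omega^{-1}\gtrsim\varepsilon^2/K.$$

Thus $\bar M/\tau$ exceeds any prescribed constant once $\varepsilon^4/\Psi$ is large enough. By (S6), (S7) and Chebyshev's inequality, the conditional probability of not rejecting is at most $\alpha/4$. □

### S3. *Proof of Theorem 2(ii)*

*Reduction to a discrete problem.* In the lower bounds, $K$ denotes a power of $2^d$, with $d=1$ under Assumption 1. We take $X=W$. Both $W$ and $Y$ are symbols $(j,x)$, with a *position* $j\in\{1,\ldots,K\}$ and a *sign* $x=\pm1$. The position of $Y$ is always uniform, and $\beta_j$ denotes its mean sign at position $j$.

Under Assumption 1, take $K$ maximal with $2K\le k$. Replace each observation, with probability $1-2K/k$, by one in which $W=Y$ is uniform on the unused categories.

Under Assumption 2, identify the positions with $K$ congruent subcubes. Fix a nonzero smooth function $\zeta$, compactly supported in $(0,1)^d$, with $\int\zeta=0$ and $|\zeta|\le1$. Let $\zeta_j$ be its copy on cube $j$. Replace $(j,x)$ by a draw from the density $K(1+x\zeta_j)$ on that cube, using a single draw when $W=Y$. The response then has density $1+\sum_j\beta_j\zeta_j$.

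Both operations are randomizations of the data that do not involve the unknown law. In both cases $\|F-F_*\|=c_0K^{-1}\sum_j|\beta_j|$, where $c_0=2K/k\ge1/2$ or $c_0=\int|\zeta|$. Put $\delta=8\varepsilon/c_0$. We always have $|\beta_j|\le2\delta$, so under Assumption 2 the Hölder norm is at most $1+C\delta K^{s/d}$. There we take the largest $K$ for which this is at most $L$. In both cases $K\asymp k$.

Group the positions into $J$ blocks of $B=K/J$ positions, which are dyadic cubes under Assumption 2. Each construction below is a pair of priors, null and alternative, with the following properties for a small constant $c_1$.

- The blocks have independent parameters. The variables $W$ and $Y$ lie in the same block, which is uniformly distributed.
- Each block is *ordinary* with probability at least $39/40$. The null has all $\beta_j=0$, and the alternative has $|\beta_j|\ge\delta$ in ordinary blocks.
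- Either $J=K$ and the prior mean of $\mathrm{pr}(W\ne Y)$ is at most $2c_1\eta$, or $J\ge N$ and it is at most $2c_1\eta'$.

Under Assumption 2, a block has diameter $d^{1/2}J^{-1/d}$. By Markov's inequality, each prior therefore satisfies the assumed bound on prediction error with probability at least $0.95$. With probability at least $0.95$, half of the blocks are ordinary, and then the alternative has $\|F-F_*\|\ge\varepsilon$.

Let $H^2=\int(\mathrm dP_0^{1/2}-\mathrm dP_1^{1/2})^2$ be the squared Hellinger distance between the two mixture laws of the data. The maximal error probabilities sum to at least $1-H-0.15$, so it suffices to show that $H^2\le0.1$. Given the block of each observation, the blocks are independent. Thus $H^2$ is at most $J$ times the expected squared Hellinger distance within one block.

We have $\Psi\asymp\Psi_1+\Psi_2+\Psi_3$, where

$$\Psi_1=\frac k{N^2},\qquad\Psi_2=\frac{\eta k}{n^2}\Big\{\eta+\Big(1\wedge\frac kn\Big)\Big\},\qquad\Psi_3=\frac k{nN}\Big(1\wedge\frac{\eta'k}N\Big).$$

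It is enough to treat each term separately.

Below, $\theta$ and the $\theta_j$ are independent fair signs. Suppose that $x_1,\ldots,x_t$ are independent given $\theta$, with means $\theta a_i$. Their density relative to fair signs is $1+\sum_S\prod_{i\in S}a_ix_i$, where $S$ runs over nonempty sets of even size. The chi-squared divergence is therefore

$$\sum_S\prod_{i\in S}a_i^2\le\sum_{i<i'}a_i^2a_{i'}^2\prod_{l\ne i,i'}(1+a_l^2).\tag{S11}$$

Also, if $t$ is binomial with mean $\bar t$, then

$$E\{t(t-1)(1+a)^{t-2}\}\le\bar t^{\,2}\exp(a\bar t)\qquad(a\ge0).\tag{S12}$$

*Construction I.* This is the prior of Paninski (2008). Let $J=K$ and $W=Y$, with $\beta_j=\delta\theta_j$ under the alternative. By (S11) and (S12), $H^2\le(N^2\delta^4/K)\exp(N\delta^2/K)$. This is small if $\varepsilon^4\le c\Psi_1$.

*Construction II.* Here the signal is hidden behind positions with a high error rate, adapting the heavy elements used in two-sample lower bounds (Batu et al., 2013; Diakonikolas & Kane, 2016). Let $J=K$ and let $W$ be uniform, so the unlabelled data carry no information. The response is $W$, possibly with its sign flipped. Put

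$$\rho=c_1\eta\ge\delta,\qquad\rho_1=\tfrac12[\eta\vee\{K/(n+K)\}],\qquad\kappa=\rho/\rho_1\le2c_1.$$

With probability $\kappa$, a position has flip probability $\rho_1$. Otherwise it is ordinary, and $(j,x)$ is flipped with probability $\rho$ under the null and $\rho+\delta\theta_jx$ under the alternative. The latter gives $\beta_j=-2\delta\theta_j$. The mean error probability is at most $2\rho$.

Consider a position with $t$ labelled observations and flip indicators $z=(z_1,\ldots,z_t)$. The law of $z$ is the same under both priors. Given $z$, the signs of the predictions are fair under the null. At an ordinary position under the alternative they have means $\theta_ja_i$, where $a_i=\delta/\rho$ if $z_i=1$ and $a_i=-\delta/(1-\rho)$ otherwise.

Let $\Lambda(z)$ be the posterior probability that the position is ordinary. Let $E_o$ denote expectation when the $z_i$ are independent with mean $\rho$. The chi-squared divergence is

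$$E\Big(\Lambda^2\sum_S\prod_{i\in S}a_i^2\Big)\le E_o\Big\{\Lambda\sum_{i<i'}a_i^2a_{i'}^2\prod_{l\ne i,i'}(1+a_l^2)\Big\},$$

and $E_oa_i^2\le2\delta^2/\rho$.

If $\rho_1=\eta/2$, use $\Lambda\le1$ and (S12) to obtain

$$H^2\lesssim\frac{n^2\delta^4}{K\rho^2}\exp\Big(\frac{2n\delta^2}{K\rho}\Big).$$

This is small if $\varepsilon^4\le c\Psi_2$.

Otherwise $n\rho_1/K\le1/2$ and $n\delta^2/(K\rho)\le n\eta/K\le1$. Bayes' rule gives $\Lambda\le\kappa^{|z|-1}(1-\rho_1)^{-t}$, where $|z|=\sum_iz_i$. Hence $\Lambda\le\kappa^{z_iz_{i'}}(1+2\rho_1)^t$ for every pair $i<i'$. Moreover,

$$E_o(\kappa^{z_iz_{i'}}a_i^2a_{i'}^2)=\delta^4\Big\{\frac\kappa{\rho^2}+\frac2{\rho(1-\rho)}+\frac1{(1-\rho)^2}\Big\}\lesssim\frac{\delta^4}{\rho\rho_1}.$$

By (S12), $H^2\lesssim n^2\delta^4/(K\rho\rho_1)\lesssim\delta^4/\Psi_2$, as required.

*Construction III.* Let $C_2$ be a large constant. If $K<C_2N$, then $\Psi_3\lesssim\eta k/(nN)\le\Psi_1+\Psi_2$. If $K\ge C_2N$, then $\Psi_2\gtrsim\eta k/n^2$. We may therefore assume that $K\ge C_2N$ and $\Psi_3\ge\eta k/n^2$, so that

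$$\eta'k/N\ge\eta N/n.\tag{S13}$$

Let $J$ be the smallest power of $2^d$ that is at least $C_2N$. Then $B\asymp k/N$.

An $(M,a)$-*decoy* is a block generated as follows. Draw $M$ atoms, each with an independent uniform position in the block and a fair sign $\theta$. A prediction chooses an atom uniformly, takes its position, and has a sign with mean $a\theta$. The response is uniform on the block, independently of the prediction.

Put $\kappa=c_1\eta'$ and $M_0=\lceil N/n\rceil$, and define $\gamma$ and $a$ by

$$\gamma=(1-2\kappa)\delta^2/B=\kappa a^2/M_0.\tag{S14}$$

By (S13), $a^2\lesssim\delta^2/\eta$, so $a\le1$ when $c$ is small. There are three types of block.

- With probability $1-2\kappa$ the block is ordinary. Then $W=Y$, with $\beta_j=0$ under the null and $\beta_j=\delta\theta_j$ under the alternative.
- With probability $\kappa$ it is an $(M_0,a)$-decoy under the null and an $(M_0,0)$-decoy under the alternative.
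- With probability $\kappa$ it is *heavy*. This means an $(M,0)$-decoy with random $M$, where $\mathrm{pr}(M=i)=2^{-i}$ for $i\ge1$.

The second type makes the unlabelled data under the null imitate the alternative. The third type hides this imitation from the labels.

Fix a block containing $t\ge2$ observations; blocks with fewer contribute nothing. Denote the law of its $t$ predictions by $U$ for an ordinary block under the null, $O$ for an ordinary block under the alternative, $A_a$ for an $(M_0,a)$-decoy, and $G$ for a heavy block.

For a partition $\Pi$ of $\{1,\ldots,t\}$, let $U_\Pi$ give each class an independent uniform position and each observation an independent fair sign. Say that a signed measure $R$ has *size* $b$ if $|R|\le C^tb\,\bar U$ for some mixture $\bar U$ of the $U_\Pi$, with $C$ an absolute constant. Considering $M=t$ shows that $G\ge(2t)^{-t}U_\Pi$ for every $\Pi$. Thus a measure of size $b$ satisfies

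$$\int(\mathrm dR)^2/\mathrm dG\le(Ct)^tb^2.\tag{S15}$$

Let $\Gamma=\sum_{i<i'}x_ix_{i'}U_{\{i,i'\}}$, where $\{i,i'\}$ denotes the partition whose only nonsingleton class is that pair. We claim that

$$O-U=\frac{\delta^2}B\Gamma+R_1,\qquad A_a-A_0=\frac{a^2}{M_0}\Gamma+R_2,\tag{S16}$$

where $R_1$ has size $\delta^4/B^2$ and $R_2$ has size $a^2/M_0^2$.

The density of $O-U$ relative to $U$ is $\sum_S\delta^{|S|}\prod_{i\in S}x_i$, summed over nonempty sets with an even number of observations at every position. Sets of size two give $\delta^2\Gamma/B$. The other sets contribute at most $2^t\delta^4$, and only when two disjoint pairs each share a position. The restriction of $U$ to the event that two specified disjoint pairs do so is $B^{-2}U_\Pi$. This proves the first claim. Orthogonality of the sign products also gives $\int\{\mathrm d(O-U)\}^2/\mathrm dU\le C^t\delta^4/B$.

For the second claim, condition on the partition $\Pi$ induced by the choice of atoms. The partition into singletons contributes nothing. The partition $\{i,i'\}$ contributes $a^2x_ix_{i'}U_{\{i,i'\}}$, with a probability within $t^2/M_0^2$ of $1/M_0$. All other partitions have total probability at most $t^4/M_0^2$, and each contributes at most $2^ta^2U_\Pi$ in absolute value. This proves (S16).

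If the block contains no label, the difference between its two laws is $(1-2\kappa)(O-U)-\kappa(A_a-A_0)$. By (S14), the terms in $\Gamma$ cancel. Since $\gamma\le1/M_0$, the remainder has size $\gamma/M_0$. Both laws dominate $\kappa G$, so (S15) bounds the squared Hellinger distance by

$$(Ct)^t\gamma^2/(\kappa M_0^2).$$

If the block contains a label, reveal whether it is ordinary. The responses then carry no further information. Since $\kappa(A_a-A_0)$ has size $\gamma$, the squared Hellinger distance is at most

$$(Ct)^t(\delta^4/B+\gamma^2/\kappa).$$

A block contains $t$ observations with probability at most $(N/J)^t/t!$. Given $t$, it contains a label with probability at most $tn/N$. For large $C_2$,

$$J\sum_{t\ge2}t\,(Ct)^t(N/J)^t/t!\lesssim N.\tag{S17}$$

Therefore

$$H^2\lesssim\frac{N\gamma^2}{\kappa M_0^2}+n\Big(\frac{\delta^4}B+\frac{\gamma^2}\kappa\Big)\lesssim\delta^4\Big(\frac{nN}k+\frac{nN^2}{\eta'k^2}\Big)\lesssim\frac{\delta^4}{\Psi_3}.$$

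This is small if $\varepsilon^4\le c\Psi_3$. □

### S4. *Proofs of Theorem 1 and Corollary 1*

*Proof of Theorem 1.* The vector $\tilde p=\int\phi\,\mathrm d\tilde F_{\rm basd}$ is unbiased for $p$, and $\mathrm{var}(\tilde p_j)\lesssim v_j$. Hence $E\sum|\tilde p-p|\lesssim(K\sum v)^{1/2}\lesssim(k/n_{\rm eff})^{1/2}$. Let $\hat F$ minimize $\sum|\int\phi\,\mathrm d\hat F-\tilde p|$ over the compact class of response distributions in the model. Lemma S1(a) gives $E\|\hat F-F\|\le C(k/n_{\rm eff})^{1/2}+\varepsilon/2$.

For the lower bound we use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If laws indexed by $\{-1,1\}^K$ are within Hellinger distance $1/2$ at neighbouring indices, then every estimator of the index has maximal expected Hamming error at least $K/4$.

Apply this to the alternatives of Construction I, and to those of Construction II with every position ordinary. The squared Hellinger distances between neighbours are at most $CN\delta^2/K$ and $Cn\delta^2/(K\rho)$, respectively. One of these is at most $1/4$ if $\varepsilon^2\le ck/n_{\rm eff}$. Each differing coordinate adds at least $2c_0\delta/K$ to the distance between response distributions. Projecting an estimator onto the nearest member of the family shows that its maximal risk is at least $c_0\delta/4=2\varepsilon$. □

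*Proof of Corollary 1.* Here $k=\varepsilon^{-1/s}$ and $\eta=1\wedge\sigma k\ge1\wedge(k/n)$. Also $1\wedge(\eta'k/N)\le\eta$. Hence $\Psi\asymp k/n_{\rm eff}^2$, and (S10) holds whenever $\Psi\le1$. Solving $\varepsilon^2\asymp k/n_{\rm eff}$ and $\varepsilon^4\asymp k/n_{\rm eff}^2$ gives the displayed upper bounds.

The lower bounds involving $N$ use only Construction I, which has no prediction errors and requires only $\varepsilon\le c$. The terms in braces are at most $\sigma^{s/(s+1)}$, because $1/n\le\sigma\le1$. Small multiples of them therefore satisfy $\varepsilon\le c\eta$, and Theorems 1 and 2 apply. □

### S5. *Proofs of Propositions 1 and 2*

*Proof of Proposition 1.* Use the blocks of Construction III, and put $f=n/N$ and $\rho=c_1\eta$. A block is heavy with probability $\rho$, in which case all its responses are called *redrawn*. Otherwise it is ordinary and $W$ is uniform on it. Given $W=(j,x)$ in an ordinary block, the response is redrawn uniformly on the block with probability $\rho$ under the null and $\rho+\delta\theta_jx$ under the alternative. If it is not redrawn, then $Y=W$. The alternative has $\beta_j=-\delta\theta_j$ in ordinary blocks, so the reduction in §S3 applies.

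Let $z_i=1$ if unit $i$ is labelled and redrawn, and $z_i=0$ otherwise. The estimator (1) is a function of the pairs $(W_i,z_i)$ and of the responses with $z_i=1$. These responses are uniform on their blocks and carry no information.

Fix a block with $t$ observations and a pattern $z$. Under either prior, the subprobability law of the predictions dominates $\rho f^{|z|}2^{-t}G$. The difference between the two laws has density, relative to $U$, equal to $1-\rho$ times

$$E_\theta\prod_{i:z_i=1}f(\rho+\delta\theta_{j_i}x_i)\prod_{i:z_i=0}(1-f\rho-f\delta\theta_{j_i}x_i),$$

less the same expression with $\delta=0$. Every surviving term in the expansion contains at least two factors $f\delta$ and requires two observations to share a position. It is at most $\delta^2f^{2\vee|z|}$ in absolute value. The difference therefore has size $\delta^2f^{2\vee|z|}/B$.

Since $2(2\vee|z|)-|z|\ge2$, summing (S15) over $z$ bounds the squared Hellinger distance in the block by $(Ct)^t\delta^4f^2/(\rho B^2)$. By (S17),

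$$H^2\lesssim\frac{N\delta^4f^2}{\rho B^2}\asymp\frac{n^2N\varepsilon^4}{\eta k^2}.\qquad\square$$

*Proof of Proposition 2.* Let $D=\sum\Delta^2$, which is zero under the null and at least $\varepsilon^2/k$ under the alternative. The kernel $1(Y=Y')-1(X=X')$ has mean $D$. Its conditional mean given $(X,Y)$ is $\Delta_Y$, whose second moment is at most $D/k+D^{3/2}$.

The kernel vanishes unless one of the two responses differs from its value under $g$. Put $b_j=\mathrm{pr}\{Y=j\ne g(X)\}\le p_j$. Splitting according to whether $p_j\le2/k$ gives $\sum bp\le2\eta/k+4D$. The second moment of the kernel is therefore at most $2\eta/k+2\sum bp\le6\eta/k+8D$.

By the variance formula for $U$-statistics, the variance of the statistic divided by $\{D\vee(\varepsilon^2/k)\}^2$ is at most a multiple of

$$\frac1{n\varepsilon^2}+\frac{k^{1/2}}{n\varepsilon}+\frac{\eta k}{n^2\varepsilon^4}+\frac k{n^2\varepsilon^2}.$$

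The hypotheses imply that $\eta k\ge1$ and $\varepsilon^2\le\eta$, so each term is at most $\{\eta k/(n^2\varepsilon^4)\}^{1/2}$. Chebyshev's inequality completes the proof. □

## References

Aliakbarpour, M., Indyk, P., Rubinfeld, R. & Silwal, S. (2024). Optimal algorithms for augmented testing of discrete distributions. In *Adv. Neural Info. Proces. Syst.* **37**.

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I. & Zrnic, T. (2023). Prediction-powered inference. *Science* **382**, 669–74.

Arias-Castro, E., Pelletier, B. & Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparam. Statist.* **30**, 448–71.

Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. & White, P. (2013). Testing closeness of discrete distributions. *J. ACM* **60**, article 4.

Canonne, C. L., Jain, A., Kamath, G. & Li, J. (2022). The price of tolerance in distribution testing. In *Proc. 35th Conf. Learn. Theory*.

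Chan, S.-O., Diakonikolas, I., Valiant, G. & Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. In *Proc. 25th ACM-SIAM Symp. Discrete Algorithms*.

Chen, Y. T., Guo, M. & Li, S. (2026). Power analysis for prediction-powered inference. *arXiv:* 2603.16041.

Diakonikolas, I. & Kane, D. M. (2016). A new approach for testing properties of discrete distributions. In *Proc. 57th IEEE Symp. Found. Comp. Sci.*

Giles, M. B., Nagapetyan, T. & Ritter, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quant.* **3**, 267–95.

Ingster, Yu. I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory Prob. Appl.* **31**, 333–7.

Kania, L., Chakraborty, A., Kennedy, E., Wasserman, L. & Balakrishnan, S. (2026). Optimal inference with black-box predictions. *arXiv:* 2608.10155.

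Kim, I., Wasserman, L., Balakrishnan, S. & Neykov, M. (2024). Semi-supervised U-statistics. *arXiv:* 2402.18921.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Info. Theory* **54**, 4750–5.

Tenzer, Y., Tolochinsky, E. & Romano, Y. (2026). Semi-supervised hypothesis testing by betting on predictions. *arXiv:* 2605.28533.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. New York: Springer.

Valiant, G. & Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM J. Comp.* **46**, 429–55.

Wen, M., Jia, Y., Ren, H., Wang, Z. & Zou, C. (2025). Semi-supervised distribution learning. *Biometrika* **112**, asae056.

Xu, Z., Witten, D. & Shojaie, A. (2025). A unified framework for semiparametrically efficient semi-supervised learning. *arXiv:* 2502.17741.

Zhang, A., Brown, L. D. & Cai, T. T. (2019). Semi-supervised inference: general theory and estimation of means. *Ann. Statist.* **47**, 2538–66.
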